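# How Fast Can Optimal Quantization Scales Be Found?

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizing a trained linear layer requires a scale for each output channel. For round-to-nearest quantization, the PiSO algorithm of Amboage et al. globally minimizes the output error over this scale. It takes $O(D^2L)$ time per channel for $D$ weights and $L$ grid levels. We solve the same problem exactly in $O(D^2+DL^2)$ time, which is optimal for $L\le\sqrt D$. The same time suffices to optimize an integer zero point jointly with the scale. On finer integer grids we gain a factor of $\min\{D,\sqrt{D+L}\}$ over PiSO, up to logarithmic and precision factors. For a $D\times D$ layer, we compute all optimal scales exactly in $O(D^{2.626}L)$ time instead of $O(D^3L)$. Scales within a factor $1+\varepsilon$ of optimal can be found for $M$ channels and $N$ calibration tokens in randomized time $\tilde O((ND+MDL)/\varepsilon^2)$. Reductions from triangle detection and Orthogonal Vectors identify obstacles to improving the last two bounds.

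## 1 Introduction

Post-training quantization (PTQ) stores the weights of a language model as points of a small grid multiplied by a scale. At low bit-widths, the quality of the model depends strongly on this scale. A natural criterion for choosing it is the error in the layer output on calibration data. Under round-to-nearest (RTN) quantization, this error is neither convex nor continuous in the scale.

Amboage et al. [1] showed that it can nevertheless be minimized globally. Their algorithm, PiSO, visits the $O(DL)$ intervals on which the error is quadratic and spends $O(D)$ operations on each. Its cost therefore doubles with every additional bit and is cubic for a square layer. To our knowledge, this is the best previous bound for a general dense Hessian. We show that the same output can be produced polynomially faster, with no assumption on the Hessian.

**Contributions.** We give: (1) an exact $O(D^2+DL^2)$ algorithm for one channel and any grid, with a matching lower bound for $L\le\sqrt D$; (2) an extension at the same cost to integer zero points, a form of the asymmetric quantization left open in [1]; (3) faster exact algorithms for fine integer grids; (4) an exact subcubic algorithm for whole layers; and (5) a near-linear-time approximation scheme. Table 1 collects the bounds. Formal statements and proofs are in Appendix B.

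## 2 Background and Related Work

**Notation.** A layer has weights $\mathbf W\in\mathbb R^{D\times M}$, and $\mathbf w$ denotes one column, or channel. The matrices $\mathbf X,\tilde{\mathbf X}\in\mathbb R^{N\times D}$ hold its inputs in the original and the quantized model. The grid $\mathbb G=\{g_1<\dots<g_L\}$ has $L\ge2$ points and contains $0$. It is an *integer grid* if it consists of consecutive integers.

For $s>0$, let $\mathbf q(s)$ be $\mathbf w/s$ rounded entrywise to the nearest grid point, with ties broken towards zero. Put $\mathbf H=\tilde{\mathbf X}^\top\tilde{\mathbf X}$, $\mathbf G=\tilde{\mathbf X}^\top\mathbf X$ and $\mathbf p=\mathbf G\mathbf w$. The error of the channel is

$$E(s)=\|\mathbf X\mathbf w-s\tilde{\mathbf X}\mathbf q(s)\|^2=c-2s\alpha+s^2\beta,\qquad \alpha=\mathbf p^\top\mathbf q(s),\quad \beta=\mathbf q(s)^\top\mathbf H\mathbf q(s),$$

where $c=\|\mathbf X\mathbf w\|^2$ does not depend on $s$. The *profile* of the channel lists the intervals on which $\mathbf q$ is constant, each with its pair $(\alpha,\beta)$. In $O(DL)$ time, the profile yields the exact value of $\inf E-c$ and a scale within any prescribed tolerance of the infimum (Lemma B.1).

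As in [1], exact algorithms receive $\mathbf H$ and $\mathbf G$, and we count arithmetic operations and comparisons unless stated otherwise. The notation $\tilde O$ hides logarithmic factors. We write $\omega\in(2,3]$ for any exponent such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Every $\omega>9/4$ is admissible [2].

**Scale selection.** Idelbayev et al. [3] gave an exact sweep for the data-free objective $\mathbf X=\tilde{\mathbf X}=\mathbf I$, and PiSO [1] treats arbitrary activations. The interval decomposition and the updates of $\alpha$ and $\beta$ used below are from [1]. NeUQI [4] searches over scales and zero points with a diagonal Hessian. Beacon [5] and JARQ [6] refine scales and assignments without a guarantee of global optimality. H-Scale [7] and SoScale [8] score finite sets of hardware scales. A very recent preprint [9] concerns the complexity of exact quantization with scaled codebooks; we have not been able to compare with it in detail.

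**Algorithmic tools.** We adapt several classical ideas. Matrix multiplication between blocks, with direct computation inside them, follows Matoušek's dominance algorithm [10]. Splitting a kernel into a part handled by Fourier methods and a local correction goes back to Ewald [11]. We evaluate exponential sums by the Taylor-series form of the nonuniform FFT [12]. The approximation scheme uses sketched least squares [13] with the random matrices of Achlioptas [14].

## 3 Methods

Our exact algorithms rest on three observations: (1) each step of the sweep needs only one entry of $\mathbf H\mathbf q$; (2) the order of the steps is known in advance; and (3) rounding is monotone, so $\mathbf q$ is a staircase once the weights are sorted.

**Table 1.** Running times. Every exact algorithm is deterministic and returns the full profile.

| Problem | PiSO [1] | This work | Statement |
|---|---|---|---|
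| One channel, any grid | $O(D^2L)$ | $O(D^2+DL^2)$ | B.2 |
| One channel, all integer zero points | $O(D^2L^2)$, by $L$ runs | $O(D^2+DL^2)$ | B.3 |
| One channel, integer grid | $O(D^2L)$ | $O(D^2+D^{3/2}L\log^2L)$ | B.6(a) |
| The same, $B$-bit integer data (bit operations) | $\tilde O(D^2L)B^{O(1)}$ | $\tilde O(D^2\sqrt L+DL)B^{O(1)}$ | B.6(b) |
| Layer, any grid | $O(MD^2L)$ | $O(D^\omega+MD^{(\omega+1)/2}L)$ | B.7 |
| Layer, factor $1+\varepsilon$ | $O(MD^2L)$, after forming $\mathbf H,\mathbf G$ | $\tilde O((ND+MDL)/\varepsilon^2)$ | B.8 |

### 3.1 Optimal Scales for a Single Channel

**One entry per event.** For $1\le k<L$, define the midpoint $m_k=(g_k+g_{k+1})/2$ and the signed gap $\delta_k=\operatorname{sgn}(m_k)(g_{k+1}-g_k)$. Since $0\in\mathbb G$, no midpoint is zero. An *event* is a pair $(i,\ell)$ whose transition scale $w_i/m_\ell$ is positive. We order events by decreasing transition scale, break ties by increasing $i$, and write $\prec$ for this order.

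Event $(i,\ell)$ adds $\delta_\ell$ to $q_i$. Its effect is

$$\alpha\leftarrow\alpha+\delta_\ell p_i,\qquad \beta\leftarrow\beta+2\delta_\ell h_{i\ell}+\delta_\ell^2H_{ii},\qquad h_{i\ell}:=\sum_{(j,k)\prec(i,\ell)}\delta_kH_{ij}.\tag{1}$$

PiSO obtains $h_{i\ell}$ by keeping all of $\mathbf H\mathbf q$ up to date. We compute only the entries that are used.

**Prefix sums.** Relabel the coordinates so that $|w_1|\ge\dots\ge|w_D|$. Among the weights with the sign of $m_k$, those that have already crossed $m_k$ form a prefix. Let $r_k$ be its last index, or $0$ if it is empty. Then

$$h_{i\ell}=\sum_{k=1}^{L-1}\delta_k\,P_i^{\operatorname{sgn}m_k}(r_k),\qquad P_i^\pm(r):=\sum_{j\le r,\ \pm w_j>0}H_{ij}.\tag{2}$$

The tables $P^\pm$ take $O(D^2)$ additions, and each event then costs $O(L)$ (Theorem B.2). For example, a 4-bit channel with $D=4096$ needs a sum of 15 terms per event in place of an update of 4096 entries.

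**Zero points.** An integer zero point $z$ gives the grid $\{-z,\dots,L-1-z\}$. The $L$ possible grids use overlapping windows of the same terms in Equation 2, so one sweep handles them all (Corollary B.3).

### 3.2 Fine Integer Grids

For $L>\sqrt D$, the term $DL^2$ dominates. On an integer grid the midpoints are $\pm u/2$ with $u$ odd. Comparing two events therefore means comparing a ratio $|w_j/w_i|$ with a fraction $u/v$. We exploit this in two ways, one row of $\mathbf H$ at a time (Theorem B.6).

**Convolution on a logarithmic mesh.** After rounding $\log u$ and $\log v$ to a mesh, all sums for the row are given by a convolution. Only fractions close to some $|w_j/w_i|$ can be treated incorrectly. Fractions with small numerator and denominator are well separated, so these exceptions are few, whatever the weights. We list them and correct each exactly.

**Smoothing the floor function.** The sums can also be expressed through the sequences $v\mapsto\lfloor\rho v\rfloor$. Up to a negligible error, each such sequence is the sum of a linear function, $\tilde O(\sqrt L)$ exponentials and $O(\sqrt L)$ isolated corrections. Adding these representations and rounding gives the exact answer on integer data.

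### 3.3 Optimal Scales for a Whole Layer

**Shared checkpoints.** The channels are separate optimization problems, but they share $\mathbf H$. We record $\mathbf q$ every $b$ events in every channel, and multiply all recorded vectors by $\mathbf H$ together. Each $h_{i\ell}$ then needs fewer than $b$ further terms. Balancing the two costs gives $O(D^{1.626}L)$ amortized time per channel once $M\ge D^{0.626}$ (Theorem B.7). This is less than the time needed to read $\mathbf H$.

**Sketching.** On each interval, the residual stays in a fixed plane. There are at most $MDL$ such planes in the layer. One random projection to $O(\varepsilon^{-2}\log(MDL))$ dimensions thus preserves the error at every scale of every channel. We run the sweeps on the projected activations and never form $\mathbf H$ (Theorem B.8).

## 4 Lower Bounds

**Single channels.** On every grid, finding a nearly optimal scale requires reading $\Omega(D^2)$ matrix entries, even with randomization. A profile can also have $\Omega(DL)$ pieces (Proposition B.9). The single-channel problem therefore has complexity $\Theta(D^2)$ for $L\le\sqrt D$, which covers all bit-widths up to 6 when $D=4096$. For $L\ge D^2$, Theorem B.6(b) computes the profile in optimal time up to logarithmic and precision factors.

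**Approximate scales.** Orthogonal Vectors asks whether two sets of $n$ vectors in $\{0,1\}^d$ contain an orthogonal pair. Its moderate-dimension conjecture excludes time $n^{2-\delta}d^{O(1)}$ for every $\delta>0$ [15]. A factor-2 approximation for arbitrary grids in time $(MDL)^{1-\delta}N^{O(1)}$, beyond reading the input, would refute it (Proposition B.10).

**Exact scales for layers.** Suppose the bound of Theorem B.7 could be raised to a power $1-\delta$ for all $M$. Then triangles in graphs with $m$ edges could be detected polynomially faster than the $O(m^{2\omega/(\omega+1)})$ bound of Alon, Yuster and Zwick [16] (Proposition B.11). This reduction uses about $D^{(\omega-1)/2}$ channels and does not settle the case of square layers.

## 5 Conclusion

Globally optimal data-aware scales do not require $O(D)$ work per interval. Prefix sums make the cost of a low-bit channel proportional to the size of its Hessian, even with a free integer zero point. Sharing work between channels makes the exact layer problem subcubic, and allowing a small relative error makes it nearly linear at a fixed bit-width.

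**Limitations and future work.** These are worst-case guarantees, and we report no experiments. Theorems B.2 and B.8 use only elementary operations, whereas Theorems B.6 and B.7 are mainly of asymptotic interest. We do not know whether $\tilde O(D^2+DL)$ is achievable on integer grids for $\sqrt D<L<D^2$. Both reductions use $\mathbf X\ne\tilde{\mathbf X}$, and the one from Orthogonal Vectors uses a nonuniform grid. As in [1], optimality refers to RTN assignments.

## Appendix A: Implementation Details

**Algorithm 1: Prefix sweep.**

1. Sort the coordinates by decreasing $|w_i|$. Compute $\mathbf p$ and the tables $P^\pm$.
2. Set $\alpha=\beta=0$ and $r_k=0$ for every $k$.
3. For each event $(i,\ell)$, in the order $\prec$:
   - compute $h_{i\ell}$ by Equation 2;
   - update $\alpha$ and $\beta$ by Equation 1, and set $r_\ell=i$;
   - if this is the last event at its transition scale, record $(w_i/m_\ell,\alpha,\beta)$.
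4. Minimize over the recorded intervals as in Lemma B.1.

**Negative scales.** The error of $\mathbf w$ at scale $-s$ equals the error of $-\mathbf w$ at scale $s$. A second run on $-\mathbf w$ therefore covers negative scales.

**Groups.** The exact algorithms allow an arbitrary vector $\mathbf p$. They can thus replace each one-dimensional sweep in the independent and sequential group objectives of [1], and in its integrations with error correction.

## Appendix B: Proofs

We first reduce the problem to computing the numbers $h_{i\ell}$. We then prove the upper bounds in the order of Section 3, followed by the lower bounds. Within a channel we assume $|w_1|\ge\dots\ge|w_D|$. This requires only an index permutation, not a copy of $\mathbf H$.

**Lemma B.1 (One entry per event suffices).** *The events can be ordered in $O(DL\log 2D)$ time. Given this order, $\mathbf p$ and all $h_{i\ell}$, a further $O(DL)$ operations give the profile, the value $\inf E-c$, and, for any prescribed $\eta>0$, a scale $\hat s$ with $E(\hat s)\le\inf E+\eta$.*

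*Proof.* The events of one coordinate are ordered by the grid, so it suffices to merge $D$ sorted lists. Next,

$$q_j(s)=\sum_{k=1}^{L-1}\delta_k\,\mathbf 1[w_j/m_k>s].\tag{3}$$

Indeed, the indicator selects the midpoints strictly between $0$ and $w_j/s$. Their signed gaps telescope to the nearest grid point, with ties going towards zero.

Start from $\mathbf q=0$ and add $\delta_\ell\mathbf e_i$ at each event $(i,\ell)$. Just before that event, $(\mathbf H\mathbf q)_i=h_{i\ell}$, so expanding $\alpha$ and $\beta$ gives Equation 1. By Equation 3, the state after the last event at scale $\tau$ equals $\mathbf q(s)$ on $[\tau',\tau)$, where $\tau'$ is the next smaller transition scale. The final interval is $(0,\tau)$. At and above the first transition, $\mathbf q=0$ and $E=c$. This gives the profile, including when transitions coincide.

The minimization is as in [1]. If $\beta=0$, then $\tilde{\mathbf X}\mathbf q=0$ and $E=c$ on the interval. Otherwise the infimum on the interval is the value of its quadratic at $\alpha/\beta$, clamped to the closure. A candidate at $0$ has value $c$, which large scales attain. A candidate at the excluded endpoint $\tau$ is moved left by the smaller of half the interval length and $\eta/(2|\alpha|+2\beta\tau)$. The derivative of the quadratic is at most $2|\alpha|+2\beta\tau$ in absolute value on the interval, so this costs at most $\eta$. ∎

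**Theorem B.2 (Prefix sweep).** *For every grid, the profile of a channel can be computed in $O(D^2+DL^2)$ time.*

*Proof.* Fix $k$. The events $(j,k)$ are those with $w_jm_k>0$, and their scales are $|w_j|/|m_k|$. By the sorting and the tie rule, they occur in order of increasing $j$. Those preceding the current event $(i,\ell)$ are therefore exactly those with $j\le r_k$. They contribute $\delta_kP_i^{\operatorname{sgn}m_k}(r_k)$ to $h_{i\ell}$, which proves Equation 2.

Computing $\mathbf p$ and $P^\pm$ costs $O(D^2)$. Each of the at most $DL$ events costs $O(L)$. The cost of ordering is absorbed because $2L\log 2D\le L^2+\log^22D$. ∎

**Corollary B.3 (All integer zero points).** *The profiles for all grids $\mathbb G_z=\{-z,\dots,L-1-z\}$, $0\le z<L$, can be computed in total time $O(D^2+DL^2)$.*

*Proof.* Run Algorithm 1 on $\{-(L-1),\dots,L-1\}$. The midpoints of each $\mathbb G_z$ form a window of consecutive midpoints of this grid. Its events are those with a midpoint in the window, in the same order and with the same gaps. Its value of $h_{i\ell}$ is thus a window sum of the terms in Equation 2. At each event, one pass of prefix sums gives all these window sums in $O(L)$ time. We then update $(\alpha,\beta)$ for each $z$ whose window contains $m_\ell$. ∎

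The next two lemmas are the summation routines for integer grids.

**Lemma B.4 (Sums over fractions).** *Let $T\ge2$, $1\le n\le T^2$ and $U\subseteq\{1,\dots,T\}$. Let $f:(0,\infty)\to\mathbb R$ be constant on every interval that avoids the given points $\rho_1,\dots,\rho_n>0$, and suppose $f$ can be evaluated in $O(\log T)$ time. Then all sums*

$$F(v)=\sum_{u\in U}f(u/v),\qquad v=1,\dots,T,$$

*can be computed in $O(T\sqrt n\log^2T)$ time.*

*Proof.* *Approximate sums.* Put $K=\lceil T\sqrt n\rceil$, $\theta=1+1/K$ and $\lambda(u)=\lfloor\log_\theta u\rfloor$. Then $\lambda(T)=O(K\log T)$, and all $\lambda(u)$ are found by merging $1,\dots,T$ with the powers of $\theta$. The sums

$$\tilde F(v)=\sum_{u\in U}f\bigl(\theta^{\lambda(u)-\lambda(v)}\bigr)$$

are entries of the correlation of the sequence $f(\theta^r)$, $|r|\le\lambda(T)$, with the histogram of $\lambda$ on $U$. The FFT gives them in $O(K\log^2T)$ time.

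*Counting the exceptions.* The numbers $u/v$ and $\theta^{\lambda(u)-\lambda(v)}$ are within a factor $\theta$ of each other. If $f$ differs at them, then $u/v$ lies in some window $[\rho_j/\theta,\rho_j\theta]$. Call $(u,v)\in\{1,\dots,T\}^2$ *critical* if $u/v$ lies in a window.

Define the height of a reduced fraction as the larger of its numerator and denominator. For two distinct positive fractions of height at most $t$, the larger is at least $1+t^{-2}$ times the smaller. Their logarithms thus differ by at least $1/(2t^2)$. A window has logarithmic length at most $2/K$, so it contains at most $1+4t^2/K$ such fractions.

A pair with greatest common divisor $d$ is determined by $d$ and a reduced fraction of height at most $T/d$. The number of critical pairs is therefore at most

$$\sum_{d=1}^T\min\Bigl\{\frac{T^2}{d^2},\ n+\frac{4nT^2}{d^2K}\Bigr\}\le\int_0^\infty\min\Bigl\{\frac{T^2}{x^2},n\Bigr\}\,dx+\frac{2\pi^2nT^2}{3K}\le9T\sqrt n.$$

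*Listing the exceptions.* The neighbours of any $x>0$ among fractions of height at most $T$ are found by Stern–Brocot descent [17]. Start with $0/1\le x<1/0$, and replace the appropriate endpoint by the mediant until the mediant has height above $T$. Every fraction strictly between the endpoints has height at least that of their mediant, so the final endpoints are the required neighbours. The descent changes direction $O(\log T)$ times, because the heights at these changes grow at least like Fibonacci numbers. Binary search over each run gives total time $O(\log^2T)$.

Merge overlapping windows. Use these queries to list the reduced fractions in each merged window, and then list their multiples. This yields every critical pair once, in $O((n+T\sqrt n)\log^2T)$ time, and $n\le T\sqrt n$. For each critical pair with $u\in U$, add $f(u/v)-f(\theta^{\lambda(u)-\lambda(v)})$ to $\tilde F(v)$. The result is $F(v)$. ∎

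**Lemma B.5 (Truncated floor sums).** *For $1\le j\le n$, let $c_j$ be a $B$-bit integer, let $\rho_j$ be a ratio of $B$-bit integers, and let $T_j\in\{0,\dots,T\}$. All integers*

$$F(v)=\sum_{j:\ v\le T_j}c_j\lfloor\rho_jv\rfloor,\qquad v=1,\dots,T,$$

*can be computed with $(n\sqrt T+T)\nu^{O(1)}$ bit operations, where $\nu=B+\lceil\log_2nT\rceil+4$.*

*Proof.* Write $\operatorname{ex}(x)=\exp(2\pi\mathrm ix)$ and $R=\lceil\sqrt T\rceil+2$.

*Step 1: evaluating exponential sums.* Let $\Lambda\le2^{O(\nu)}$ be a power of two. Consider a sum of $Y\le 2^{O(\nu)}$ terms $\gamma\operatorname{ex}(\theta v)$ with $|\gamma|\le2^{O(\nu)}$. It can be evaluated at $v=v_0+x$, $0\le x<\Lambda$, to any accuracy $2^{-O(\nu)}$ in time $(Y+\Lambda)\nu^{O(1)}$ [12]. To see this, write each frequency as $\theta=(u+\zeta)/\Lambda$, with $u\in\mathbb Z$ and $|\zeta|\le1/2$. Then

$$\operatorname{ex}(\theta v)=\operatorname{ex}(\theta v_0)\operatorname{ex}(ux/\Lambda)\sum_{t\ge0}\frac{(2\pi\mathrm i\zeta)^t}{t!}\Bigl(\frac x\Lambda\Bigr)^t.$$

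The $t$-th term has modulus at most $\pi^t/t!$, so $O(\nu)$ terms suffice. For each $t$, collect the coefficients by $u\bmod\Lambda$ and apply one FFT with $O(\nu)$-bit numbers.

*Step 2: decomposing one sequence.* Fix $\rho=\rho_j$. We construct, in time $R\nu^{O(1)}$, a representation

$$\Bigl|\lfloor\rho v\rfloor-\mu v-\sum_h\gamma_h\operatorname{ex}(\theta_hv)-z(v)\Bigr|\le2^{-\nu}\qquad(1\le v\le T)\tag{4}$$

with $O(\nu R)$ frequencies, $|\gamma_h|\le1$, and $z$ supported on $O(R)$ points. By Dirichlet's theorem there are coprime integers $a$ and $1\le d\le R$ such that $\xi=d\rho-a$ satisfies $|\xi|\le1/R$. We find them by trying every $d$.

Suppose first that $|\xi|<1/T$. Since $\rho v=(av+\xi v)/d$ and $|\xi v|<1$, we have

$$\lfloor\rho v\rfloor=\bigl\lfloor(av-\mathbf 1[\xi<0])/d\bigr\rfloor.$$

Subtracting $av/d$ leaves a $d$-periodic sequence with values in $[-1,0]$. Its discrete Fourier expansion gives Equation 4 with $z=0$, and Step 1 computes the coefficients.

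Now suppose that $|\xi|\ge1/T$. Let $Z$ be a sum of $\nu$ independent uniform variables on $[-1/(\nu R),1/(\nu R)]$. With $\operatorname{sinc}y=\sin(y)/y$, the Fourier series of the sawtooth function gives

$$\phi(x):=\mathbb E\lfloor x+Z\rfloor=x-\frac12+\sum_{h\ge1}\frac{\sin2\pi hx}{\pi h}\operatorname{sinc}\Bigl(\frac{2\pi h}{\nu R}\Bigr)^{\nu}.$$

We discard the terms with $h>\nu R$. They contribute at most

$$\int_{\nu R}^\infty\Bigl(\frac{\nu R}{2\pi h}\Bigr)^\nu\frac{dh}{\pi h}=\frac{(2\pi)^{-\nu}}{\pi\nu}\le2^{-\nu}.$$

Set $z(v)=\lfloor\rho v\rfloor-\phi(\rho v)$. As $|Z|\le1/R$, this vanishes unless $|\rho v-k|\le1/R$ for an integer $k$. In that case $\phi(\rho v)=k-\Pr[Z<k-\rho v]$, because $2/R<1$. The Irwin–Hall formula for the distribution of a sum of uniform variables evaluates this in $\nu^{O(1)}$ time.

It remains to list these $v$. The integer $r=kd-av$ satisfies

$$|\xi v-r|=d\,|\rho v-k|\le d/R\le1.$$

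Hence $r$ has at most $T|\xi|+3\le4T|\xi|$ possible values. For each $r$, the integer $v$ lies in one residue class modulo $d$ and in an interval of length $2d/(R|\xi|)$. This leaves at most $2/(R|\xi|)+1\le3/(R|\xi|)$ values of $v$. We can thus enumerate all candidates, of which there are at most $12T/R\le12R$.

*Step 3: summing over $j$.* Multiply each representation by $c_j$ and restrict it to $v\le T_j$. Add the linear parts by suffix sums indexed by $T_j$, and add the sparse parts directly. For the exponential parts, split $\{1,\dots,T_j\}$ into $O(\nu)$ dyadic intervals. Apply Step 1 once per dyadic interval, to all terms assigned to it. The intervals have total length $O(\nu T)$ and receive $O(n\nu^2R)$ terms in all, which gives the stated time.

The errors in Equation 4 contribute at most $n2^{B-\nu}\le1/16$ to each value. Working with $O(\nu)$ bits keeps all numerical errors below $1/16$ as well. Rounding to the nearest integer recovers $F(v)$. ∎

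**Theorem B.6 (Integer grids).** *On an integer grid, the profile of a channel can be computed:*

*(a) in $O(D^2+D^{3/2}L\log^2L)$ time;*

*(b) with $(D^2\sqrt L+DL)(B+\log DL)^{O(1)}$ bit operations, if $\mathbf w$, $\mathbf H$ and $\mathbf G$ have $B$-bit integer entries.*

*Proof.* Put $T=2L$. For $\sigma=\pm1$, let $C_\sigma$ be the number of grid points of sign $\sigma$. The midpoints of that sign are $\sigma u/2$ with $u\in U_\sigma=\{1,3,\dots,2C_\sigma-1\}$, and their signed gaps equal $\sigma$.

Fix $i$ with $w_i\ne0$ and put $\rho_j=|w_j/w_i|$. An event of coordinate $j$ at midpoint $\pm u/2$ precedes an event of coordinate $i$ at midpoint $\pm v/2$ exactly when $\rho_j>u/v$, or when $\rho_j=u/v$ and $j<i$. Thus, with $v=2|m_\ell|$,

$$h_{i\ell}=\sum_{\sigma=\pm1}\sigma\sum_{u\in U_\sigma}f_\sigma(u/v),\qquad f_\sigma(x)=\sum_{j:\ \sigma w_j>0}H_{ij}\,\mathbf 1\bigl[\rho_j>x\text{ or }(\rho_j=x,\ j<i)\bigr].\tag{5}$$

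*Part (a).* If $L\le\sqrt D$, use Theorem B.2. Otherwise $D\le T^2$. Each $f_\sigma$ can be evaluated in $O(\log T)$ time by binary search and one lookup in $P_i^\sigma$. Lemma B.4 then gives all $h_{i\ell}$ for this $i$ in $O(L\sqrt D\log^2L)$ time. Sum over $i$ and apply Lemma B.1.

*Part (b).* For $w_j\ne0$, set $\rho'_j=\rho_j$ if $j<i$, and $\rho'_j=\rho_j-1/(2T|w_i|)$ otherwise. Then $\rho_j'>0$. If $u/v\ne\rho_j$ and $v\le T$, then $|u/v-\rho_j|\ge1/(T|w_i|)$. The indicator in Equation 5 at $x=u/v$ therefore equals $\mathbf 1[u\le\rho'_jv]$. Its sum over $u\in U_\sigma$ is

$$\min\bigl\{C_\sigma,\ \lfloor\rho'_jv\rfloor-\lfloor\rho'_jv/2\rfloor\bigr\}.$$

This equals the difference of floors for $v\le T_j:=\min\{T,\lfloor2C_\sigma/\rho'_j\rfloor\}$, and equals $C_\sigma$ for $T_j<v\le T$. Prefix sums handle the constant parts. Lemma B.5 handles the floors, with $n\le2D$ and $O(B+\log L)$ bits. Sum over $i$ and apply Lemma B.1. ∎

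We now turn to all $M$ channels together.

**Theorem B.7 (Exact scales for a layer).** *For every grid, the profiles of all channels can be computed in $O(D^\omega+MD^{(\omega+1)/2}L)$ time.*

*Proof.* Let $b=\lceil D^{(\omega-1)/2}\rceil\le D$. Cut the ordered events of each channel into at most $2DL/b$ blocks of at most $b$ consecutive events. Let $\mathbf Q$ have one column per block, holding the state $\mathbf q^0$ just before that block. Writing $\mathbf Q$ costs $O(MD^2L/b)$ and does not involve $\mathbf H$. Splitting $\mathbf Q$ into square matrices, we compute $\mathbf H\mathbf Q$ in $O((1+ML/b)D^\omega)$ time.

For an event $(i,\ell)$ in a block with initial state $\mathbf q^0$,

$$h_{i\ell}=(\mathbf H\mathbf q^0)_i+\sum_{(j,k)\text{ earlier in the block}}\delta_kH_{ij}.$$

These sums cost $O(MDLb)$ in total. The vectors $\mathbf p$ are the columns of $\mathbf G\mathbf W$, which costs $O(D^\omega+MD^{\omega-1})$. Since $2<\omega\le3$, all these costs and those of Lemma B.1 are within the stated bound. ∎

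**Theorem B.8 (Approximate scales for a layer).** *Let $\varepsilon,\gamma\in(0,1)$ and $\eta>0$. Given $\mathbf X,\tilde{\mathbf X},\mathbf W$ and any grid, a randomized algorithm returns one scale $\hat s$ per channel in time*

$$O\bigl((ND+MDL)\,\varepsilon^{-2}\log(MDL/\gamma)\bigr).$$

*With probability at least $1-\gamma$, every channel satisfies $E(\hat s)\le(1+\varepsilon)\inf E+\eta$.*

*Proof.* Let $\mathbf S\in\mathbb R^{k\times N}$ have independent uniform entries $\pm1/\sqrt k$. By [14], for fixed $\mathbf x$ and $0<t<1$, the bound $\bigl|\|\mathbf S\mathbf x\|^2-\|\mathbf x\|^2\bigr|\le t\|\mathbf x\|^2$ fails with probability at most $2e^{-kt^2/12}$. Take $t=\varepsilon/6$ and $k=\lceil12t^{-2}\ln(8MDL/\gamma)\rceil$.

Every residual lies in one of at most $MDL$ subspaces $\operatorname{span}\{\mathbf X\mathbf w,\tilde{\mathbf X}\mathbf q\}$, and these do not depend on $\mathbf S$. For each two-dimensional one, choose an orthonormal basis $\mathbf a,\mathbf b$ and apply the bound to $\mathbf a$, $\mathbf b$ and $\mathbf a\pm\mathbf b$. For a line, one vector suffices. All these bounds hold together with probability at least $1-\gamma$.

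By polarization, the Gram matrix of $\mathbf S\mathbf a,\mathbf S\mathbf b$ then differs from the identity by at most $t$ in each entry, and hence by at most $2t$ in norm. The sketched error $\hat E(s)=\|\mathbf S\mathbf X\mathbf w-s\mathbf S\tilde{\mathbf X}\mathbf q(s)\|^2$ therefore satisfies $|\hat E-E|\le\varepsilon E/3$ at every scale of every channel.

Computing $\mathbf S\tilde{\mathbf X}$ and $\mathbf S\mathbf X\mathbf W$ costs $O(kND+kMD)$. Maintaining $\mathbf S\tilde{\mathbf X}\mathbf q$ gives the sketched $\alpha$ and $\beta$ in $O(k)$ time per event. Minimize $\hat E$ to tolerance $\eta/2$ as in Lemma B.1. Then

$$E(\hat s)\le\frac{(1+\varepsilon/3)\inf E+\eta/2}{1-\varepsilon/3}\le(1+\varepsilon)\inf E+\eta.\qquad∎$$

The remaining results are the lower bounds of Section 4.

**Proposition B.9 (Unconditional lower bounds).** *Fix any grid and $D\ge3$. An algorithm that, on every input, returns a scale with $E(\hat s)\le\inf E+1/2$ with probability at least $2/3$ must read $\Omega(D^2)$ matrix entries in the worst case. This holds even if $\mathbf G=\mathbf H\succ0$. Moreover, some profiles have at least $D(L-1)/2$ distinct pieces.*

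*Proof.* By reflection, assume $g_L>0$, and let $m_+$ be the smallest positive midpoint. Put $\kappa=2(D-1)$ and $\mathbf w=(A,1,\dots,1)$. Choose a pair $i<j$ among the last $D-1$ coordinates and a sign $\sigma$, uniformly at random. Set

$$\mathbf G=\mathbf H=\operatorname{diag}(\kappa/A^2,2,\dots,2)+\sigma(\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top).$$

With $\mathbf X=\tilde{\mathbf X}=\mathbf H^{1/2}$, we have

$$E(s)=\kappa\bigl(1-sq_1(s)/A\bigr)^2+(\kappa+2\sigma)\bigl(1-sq_2(s)\bigr)^2.$$

Take $A$ sufficiently large. For $s<1/m_+$, we have $sq_1(s)\le g_L/m_+$ and hence $E\ge\kappa-1$. The scale $1/g_L$ lies in this range and has $E\le\kappa$. For $s\ge1/m_+$, we have $q_2(s)=0$ and hence $E\ge\kappa+2\sigma$, with equality at $s=A/g_L$.

A scale within $1/2$ of the infimum is thus below $1/m_+$ if and only if $\sigma=1$. A deterministic algorithm reading $Q$ entries meets the perturbed pair with probability at most $Q/\binom{D-1}2$, and otherwise learns nothing about $\sigma$. Averaging over the random choices of the algorithm, success probability $2/3$ requires $Q\ge\binom{D-1}2/3$.

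For the last claim, take $\mathbf H=\mathbf I$ and generic weights with the sign of at least half the midpoints. All transitions are distinct, and each increases $\beta$. ∎

Both reductions use the following construction. For $0<l<r$, a *pulse* on $[l,r)$ with vector $\mathbf x$ consists of two coordinates with weights $r$ and $l$, whose columns in $\tilde{\mathbf X}$ are $\mathbf x$ and $-\mathbf x$. By Equation 3, its contribution to $\tilde{\mathbf X}\mathbf q(s)$ is

$$\mathbf x\sum_k\delta_k\,\mathbf 1\bigl[sm_k\in[l,r)\bigr].\tag{6}$$

Each channel may choose its own interval, or switch the pulse off by setting both weights to zero. To prescribe the target $\mathbf X\mathbf w=\mathbf y$, we add one coordinate of weight $1$. Its column in $\tilde{\mathbf X}$ is zero, its column in $\mathbf X$ is $\mathbf y$, and all other columns of $\mathbf X$ are zero.

**Proposition B.10 (Reduction from Orthogonal Vectors).** *Given nonempty $\mathcal A,\mathcal B\subseteq\{0,1\}^d$ and $M\le|\mathcal A|$, one can build in time $(|\mathcal A|+|\mathcal B|)d^{O(1)}$ a layer with $M$ channels, $N=d+1$, $D=O(d|\mathcal A|/M)$ and $L=O(d|\mathcal B|)$. If $\mathcal A\times\mathcal B$ contains an orthogonal pair, some channel has $\inf E\le10^{-4}$. Otherwise every channel has $\inf E\ge0.49$.*

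*Proof.* Write $\mathcal B=\{\mathbf b_1,\dots,\mathbf b_n\}$, and put $\xi=1/(100n)$ and $\kappa=\xi8^{-2d-2}$. For $0\le z\le2d$ and $1\le j\le n$, let $\mu_{zj}=8^z(1+j\xi)$. Let $\gamma_{zj}=1+(\mathbf b_j)_z$ if $1\le z\le d$, and $\gamma_{zj}=1$ otherwise.

The grid consists of $0$ and the points $\mu_{zj}\pm\kappa\gamma_{zj}/2$. Each $\mu_{zj}$ is a midpoint with gap $\kappa\gamma_{zj}$, and every other midpoint has gap at least $\xi/2$. All midpoints are at most $2\cdot8^{2d}$, and consecutive ones have ratio at least $1+\xi/4$.

Distribute $\mathcal A$ over the channels, with $\lceil|\mathcal A|/M\rceil$ slots per channel and repetitions if needed. Give the slots disjoint half-open intervals $I_t\subset[1,1+\xi/4)$. For each slot $t$ and each $z$, create a pulse on $8^zI_t$. Its vector is $\mathbf e_0/\kappa$ for $z=0$, $\mathbf e_r/\kappa$ for $z=r$, and $-\mathbf e_r/\kappa$ for $z=d+r$, where $1\le r\le d$. A channel holding $\mathbf a_t$ in slot $t$ switches off that slot's pulses $r$ and $d+r$ whenever $(\mathbf a_t)_r=0$. The target is $\mathbf e_0$.

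Fix a channel and a scale $s$. Since the midpoints are separated, for each $z$ at most one pair $(k,t)$ has $sm_k\in8^zI_t$. Consider $z=0$, and let $y_0$ be entry $0$ of $s\tilde{\mathbf X}\mathbf q(s)$, so that $E\ge(1-y_0)^2$.

- If there is no such pair, then $y_0=0$.
- If $m_k$ is not one of the $\mu_{zj}$, then $s\ge8^{-2d}/2$ and $y_0\ge s\xi/(2\kappa)\ge16$.
- If $m_k=\mu_{zj}$ with $z\ge1$, then $y_0\le2s<0.3$.

In these three cases $E\ge0.49$. In the remaining case $s(1+j\xi)\in I_t$ for some $j$ and $t$, so $|s-1|\le0.01$. For every $z$, the unique contributing pair is then given by $\mu_{zj}$ and $t$. Equation 6 yields

$$E(s)=(1-s)^2+s^2\langle\mathbf a_t,\mathbf b_j\rangle.$$

Every pair $(t,j)$ arises in this way at some scale, which proves both claims. ∎

Here $MDL=O(d^2|\mathcal A||\mathcal B|)$, and all numbers have $O(d)$ bits. Evaluating $E$ at the scales returned by a factor-2 approximation costs $O(MDN)$ and decides the instance.

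**Proposition B.11 (Reduction from triangle detection).** *Suppose that the values $\inf E-c$ of $M$ channels on the grid $\{0,1\}$ can be computed from $\mathbf H,\mathbf G,\mathbf W$ in time $\mathcal T(D,M)$. For every integer $1\le\Delta\le m$, a triangle in a graph with $m$ edges can then be detected with high probability in time*

$$\tilde O(m\Delta+D^2)+\mathcal T(D,\Delta),\qquad\text{where }D=O((m/\Delta)\log m).$$

*Proof.* As in [16], find the triangles through vertices of degree at most $\Delta$ in $\tilde O(m\Delta)$ time, and delete those vertices. At most $2m/\Delta$ vertices remain. Assign each of them independently to one of $\Delta$ channels, uniformly at random. By the Chernoff bound, with high probability every vertex $u$ has $O(\deg(u)/\Delta+\log m)$ neighbours in each channel. Replace $u$ by that many copies, and join all copies of adjacent vertices. The new graph has $n=O((m/\Delta)\log m)$ vertices. Let $\mathbf A$ be its adjacency matrix.

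For each remaining vertex $v$, form a set $S_v$ containing one copy of every neighbour of $v$. There are enough copies to make the sets within a channel disjoint. The number $e(S_v)$ of edges inside $S_v$ is positive exactly when $v$ lies in a triangle of the remaining graph.

Since $n\mathbf I-\mathbf A\succ0$, there are linearly independent vectors $\mathbf x_1,\dots,\mathbf x_n$ with this Gram matrix, and a target $\mathbf y$ with $\langle\mathbf x_u,\mathbf y\rangle=n/2$ for all $u$. Create one pulse with vector $\mathbf x_u$ for each copy $u$, so that $D=2n+1$. Choose disjoint half-open intervals $I_v\subset[1,1+1/(2n^2))$. In the channel of $v$, place the pulses of $S_v$ on $I_v/2$. Switch off all unused pulses. The matrices $\mathbf H,\mathbf G,\mathbf W$ can be written in $O(D^2+D\Delta)$ time, without computing the vectors themselves.

For $s\in I_v$, in the channel of $v$,

$$E(s)-c=s(s-1)\,n|S_v|-2s^2e(S_v).$$

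The first term lies in $[0,1]$. At all other scales $E=c$. Hence some channel has $\inf E<c$ if and only if the remaining graph has a triangle. ∎

Finally, suppose that $\mathcal T(D,M)=O\bigl((D^\omega+MD^{(\omega+1)/2})^{1-\delta}\bigr)$. Take $\Delta=\lceil m^{(\omega-1)/(\omega+1)-\delta'}\rceil$, so that $D=\tilde O(m^{2/(\omega+1)+\delta'})$. For sufficiently small $\delta'>0$, every term in Proposition B.11 is polynomially smaller than $m^{2\omega/(\omega+1)}$, as claimed in Section 4.
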